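\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{A Simple Proof of Why Coordinate-wise Clipping\\ Descends Faster Than SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping the largest coordinates of the gradient can speed up the training of transformers.
Pan and Li explained this with a descent lemma: if the Hessian has norm at most $L$, and at most $\ell$ once an $\varepsilon$-fraction of the coordinates is deleted, then a well-spread clipped gradient sees curvature only $O(\sqrt{\varepsilon}L+\ell)$.
Their proof splits the Hessian into three matrices and estimates each one.
We give a proof in two displayed lines that leaves the Hessian whole and perturbs the \emph{direction} instead, using a difference of squares.
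It recovers the lemma with its exact constants and gives a slightly stronger bound, which a quadratic example attains asymptotically.
\end{abstract}

\section{Introduction}

Adam~\cite{adam} usually trains transformers much faster than stochastic gradient descent (SGD).
The standard analysis of $L$-smooth functions does not see this gap, because it charges every update direction the largest possible curvature $L$.
Pan and Li~\cite{panli} proposed to study the curvature along the direction actually taken, which they call \emph{directional sharpness}.
Their main theorem says that when the large curvature comes from few coordinates, coordinate-wise clipping lowers the directional sharpness, and so permits a longer step and a larger decrease of the loss.

In this paper we simplify the proof of that theorem.
It helps to start with a diagonal Hessian that has $\varepsilon d$ entries equal to $L$ and the others equal to $\ell$.
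A unit vector with entries $\pm1/\sqrt d$ has directional sharpness $\varepsilon L+(1-\varepsilon)\ell$, which is close to $\ell$.
One way to explain this is that the vector lies within distance $\sqrt\varepsilon$ of a vector that avoids the sharp coordinates altogether.
This explanation makes no use of the diagonal form, since nearby vectors have nearby sharpness under any Hessian of norm at most $L$.
It therefore proves the general case as well.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove the descent lemma of~\cite{panli} from one algebraic identity and Taylor's theorem, with no decomposition of the Hessian.
\item The same proof lowers the sharpness bound from $C_2(2\sqrt\varepsilon L+\ell)$ to $2C_2\sqrt\varepsilon L+\ell$, where $C_2\ge1$ measures how unevenly the clipped gradient is spread. We also observe that the hypothesis involving $C_2$ is automatic for a fixed clipping fraction.
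\end{enumerate}

\section{Related Work}

\textbf{Smoothness Along Directions and Coordinates.}
Sign descent and Adam have been analyzed under coordinate-wise and $\ell_\infty$ smoothness~\cite{signsgd,balles,xie}.
Mishkin et al.~\cite{mishkin} derive guarantees for gradient descent from smoothness along its path, and Wang et al.~\cite{wang} use directional sharpness to compare Muon with Adam.

\textbf{Perturbation of Rayleigh Quotients.}
Directional sharpness is a Rayleigh quotient of the Hessian, and its stability under a change of direction is classical.
The Rayleigh quotients of two vectors differ by at most the width of the spectrum times the sine of the angle between the vectors~\cite{knyazev,zhu}.
We use the same principle in the form of a textbook identity, so we do not need to invoke these results.

\textbf{Coordinate-Wise Clipping.}
Zhang et al.~\cite{zhang} use coordinate-wise clipping against heavy-tailed noise, and Sre\'ckovi\'c et al.~\cite{sreckovic} study experimentally the clipping of a fixed fraction of the coordinates.
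The closest work is~\cite{panli}, whose Theorem~1 (informal) and Theorem~2 (formal) we reprove.
We know of no earlier proof other than the one in its Appendix~A.

That proof is already elementary and takes about a page.
It reorders the coordinates, writes the Hessian in block form, expresses it as a sum of three zero-padded matrices, and bounds their contributions separately.
It then expands the first-order term using the part of the gradient removed by clipping.
We keep its outline: a Taylor expansion, the fact that a clipped vector has little mass on few coordinates, and the same lower bound on the correlation with the gradient.
The simplification lies in the curvature estimate, where one auxiliary vector replaces the blocks, the three matrices and their norm bounds.
The removed part of the gradient is not needed either.

\section{Directional Sharpness of Nearby Directions}

\subsection{From Directional Sharpness to Descent}
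Following~\cite{panli}, the directional sharpness of $f:\R^d\to\R$ at $y$ along a unit vector $v$ is $v^\top\nabla^2f(y)v$.
For $g\neq0$ and $v=g/\|g\|_2$, Taylor's theorem gives a point $y$ between $x$ and $x-\eta g$ such that
\begin{equation}\label{eq:taylor}
f(x-\eta g)=f(x)-\eta\,\nabla f(x)^\top g+\frac{\eta^2}{2}\|g\|_2^2\;v^\top\nabla^2f(y)v .
\end{equation}
A bound on the sharpness along $v$ that holds at every $y$ can thus take the place of $L$ in the usual descent argument.

\subsection{From a Difference of Squares to Directional Sharpness}
For a symmetric matrix $H$ and any vectors $v,w$, the mixed terms in $(v-w)^\top H(v+w)$ cancel. Hence
\begin{equation}\label{eq:squares}
v^\top Hv=w^\top Hw+(v-w)^\top H(v+w).
\end{equation}
If $\|H\|_2\le L$ and $v,w$ lie in the unit ball, the last term is at most $2L\|v-w\|_2$ in absolute value.
To show that $v$ has low sharpness, it is enough to find one vector of low sharpness near $v$.

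\section{Coordinate-wise Clipping}

Clipping at a threshold $c_t\ge0$ gives the update
\begin{equation}\label{eq:update}
g_{t,i}=\operatorname{sgn}(\nabla f(x_t)_i)\min\{|\nabla f(x_t)_i|,\,c_t\},
\qquad x_{t+1}=x_t-\eta g_t .
\end{equation}
To clip the top $\delta$-fraction, one takes for $c_t$ the $\lceil\delta d\rceil$-th largest of the numbers $|\nabla f(x_t)_i|$.
As in the theorem of~\cite{panli}, the gradient is exact and there is no momentum; ``SGD'' refers to the same step without clipping.

No entry of $g_t$ exceeds $c_t$ in magnitude, so erasing a few entries moves $g_t$ only a little, whichever entries they are.
Erasing the sharp coordinates produces the nearby vector that~\eqref{eq:squares} calls for.

\begin{theorem}[informal; Pan and Li~\cite{panli}]\label{thm:informal}
Let $f$ be $L$-smooth. Assume that at each point, deleting a small fraction $\varepsilon$ of the coordinates brings the norm of the Hessian down to $\ell\ll L$.
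If the clipped gradient is well spread and keeps a constant share of the gradient norm, then its directional sharpness is $O(\sqrt\varepsilon L+\ell)$.
Moreover, a clipped step of a suitable size $\eta\ge2/L$ lowers the loss more than any SGD step of size at most $2/L$.
\end{theorem}

Appendix~\ref{sec:proof} contains the precise statement and the whole proof.
Appendix~\ref{sec:discussion} discusses the hypotheses and the constants.

\section{Conclusion}

The descent lemma for clipping follows from two facts.
Directional sharpness is $2L$-Lipschitz in the direction, and a clipped direction is $O(\sqrt\varepsilon)$-close to one that avoids any given $\varepsilon$-fraction of the coordinates.
The way the Hessian couples the sharp coordinates to the others never has to be examined.

\appendix

\section{Descent of Clipping with Few Sharp Coordinates}\label{sec:proof}

We work under the hypotheses of~\cite{panli}.
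Let $L>0$, $\ell\ge0$ and $0<\varepsilon<1$, and let $f:\R^d\to\R$ be twice differentiable and not necessarily convex.
Let $g_t$ and $x_{t+1}$ be given by~\eqref{eq:update}.
\begin{itemize}
\item[(A)] For every $y$ we have $\|\nabla^2f(y)\|_2\le L$, and there is a set $S(y)$ of at most $\varepsilon d$ coordinates such that deleting those rows and columns of $\nabla^2f(y)$ leaves a matrix of spectral norm at most $\ell$.
\item[(B)] There are $C_1,C_2>0$ with $\|g_t\|_2\ge C_1\|\nabla f(x_t)\|_2$ and $C_2\|g_t\|_2\ge\sqrt d\,c_t$.
\end{itemize}
The threshold $c_t$ is otherwise arbitrary, so clipping the top $\delta$-fraction with $\delta>\varepsilon$, as in~\cite{panli}, is included.
If $g_t=0$, then $\nabla f(x_t)=0$ by (B), and the descent inequalities below are trivial. We therefore assume $g_t\ne0$.

\begin{theorem}[Descent lemma for clipping]\label{thm:main}
Assume \textup{(A)} and \textup{(B)}, and put $v=g_t/\|g_t\|_2$ and $M=2C_2\sqrt\varepsilon L+\ell$.
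Then $|v^\top\nabla^2f(y)v|\le M$ for every $y$, and every step size $0<\eta\le1/M$ gives
\[
f(x_{t+1})\le f(x_t)-\frac{\eta C_1^2}{2}\|\nabla f(x_t)\|_2^2 .
\]
In particular, the step size $\eta_*=1/\bigl((2\sqrt\varepsilon L+\ell)C_2\bigr)$ gives the bound of~\cite{panli},
\begin{equation}\label{eq:panli}
f(x_{t+1})\le f(x_t)-\frac{C_1^2}{(4\sqrt\varepsilon L+2\ell)C_2}\|\nabla f(x_t)\|_2^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $H=\nabla^2f(y)$, and let $w$ be $v$ with its entries in $S(y)$ set to zero.
Each entry of $v$ has magnitude at most $c_t/\|g_t\|_2\le C_2/\sqrt d$, so $\|v-w\|_2\le C_2\sqrt\varepsilon$.
Since $\|w\|_2\le\|v\|_2=1$ and $H$ is symmetric, (A) gives
\begin{equation}\label{eq:sharp}
|v^\top Hv|=\bigl|w^\top Hw+(v-w)^\top H(v+w)\bigr|\le\ell+C_2\sqrt\varepsilon\cdot L\cdot2=M .
\end{equation}
Clipping shrinks entries and keeps their signs, so $\nabla f(x_t)^\top g_t\ge\|g_t\|_2^2$.
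For $0<\eta\le1/M$, Taylor's formula~\eqref{eq:taylor} and (B) now give
\[
f(x_t)-f(x_{t+1})\ge\Bigl(\eta-\frac{\eta^2M}{2}\Bigr)\|g_t\|_2^2\ge\frac\eta2\|g_t\|_2^2\ge\frac{\eta C_1^2}{2}\|\nabla f(x_t)\|_2^2 .
\]
Finally, $\eta_*\le1/M$ because $C_2\ge\sqrt d\,c_t/\|g_t\|_2\ge1$.
\end{proof}

The comparison with SGD can be read off from~\eqref{eq:panli}. Put
\[
R=C_1^2\eta_*L=\frac{C_1^2}{(2\sqrt\varepsilon+\ell/L)\,C_2}.
\]
The decrease in~\eqref{eq:panli} is exactly $R$ times the standard guarantee $\frac1{2L}\|\nabla f(x_t)\|_2^2$ for SGD.
The regime of~\cite{panli} is that $C_1,C_2$ are constants and $\sqrt\varepsilon L+\ell\ll L$.
There $R\to\infty$ and $M=O(\sqrt\varepsilon L+\ell)\ll L$, so the following corollary completes Theorem~\ref{thm:informal}.
It compares the actual losses at the same point, which is stronger than comparing worst-case guarantees.

\begin{corollary}
If $R\ge2$, then $\eta_*\ge2/L$.
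If $R>8$, then $f(x_t-\eta_*g_t)<f(x_t-\eta\nabla f(x_t))$ for all $0\le\eta\le2/L$.
\end{corollary}

\begin{proof}
Clipping does not increase the norm, so $C_1\le1$ and $\eta_*\ge R/L$.
By~\eqref{eq:taylor}, an SGD step of size $\eta\le2/L$ lowers $f$ by at most $(\eta+\eta^2L/2)\|\nabla f(x_t)\|_2^2\le\frac4L\|\nabla f(x_t)\|_2^2$.
The clipped step lowers it by at least $\frac R{2L}\|\nabla f(x_t)\|_2^2$.
\end{proof}

\section{Discussion of the Hypotheses and Constants}\label{sec:discussion}

None of the following remarks is used in Appendix~\ref{sec:proof}.

\textbf{Effect of the Clipping Fraction.}
When the top $\delta$-fraction is clipped, at least $\delta d$ entries of $g_t$ have magnitude $c_t$, so $\|g_t\|_2^2\ge\delta d\,c_t^2$.
The second inequality in (B) therefore always holds with $C_2=1/\sqrt\delta$.
Since~\eqref{eq:sharp} does not involve $C_1$, every nonzero clipped gradient has directional sharpness at most $2L\sqrt{\varepsilon/\delta}+\ell$ under (A) alone.

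\textbf{Non-principal Submatrices.}
The formal statement in~\cite{panli} speaks of a submatrix, while its informal statement and its proof delete the same rows and columns, as we do in (A).
Theorem~\ref{thm:main} also holds if one deletes at most $\varepsilon d$ rows and a different set of at most $\varepsilon d$ columns.
Let $w$ and $w'$ be $v$ with the entries indexed by the deleted rows and the deleted columns, respectively, set to zero.
Changing one argument of the bilinear form at a time gives
\[
|v^\top Hv|\le|w^\top Hw'|+L\|v-w\|_2+L\|v-w'\|_2\le M
\]
in place of~\eqref{eq:sharp}, and the rest of the proof is the same.

\textbf{Tightness.}
Let $\varepsilon d$ be an integer, $\varepsilon\le1/2$ and $0\le\ell<L$.
Let $a$ and $b$ be the normalized indicator vectors of the first $\varepsilon d$ coordinates and of the remaining ones, and set
\[
H=\ell\,(bb^\top-aa^\top)+\sqrt{L^2-\ell^2}\,(ab^\top+ba^\top),
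\qquad f(x)=\mathbf 1^\top x+\tfrac12x^\top Hx .
\]
The nonzero eigenvalues of $H$ are $\pm L$, and deleting the first $\varepsilon d$ coordinates leaves norm $\ell$, so (A) holds.
At $x_t=0$, clipping any top fraction gives $c_t=1$ and $g_t=\mathbf 1$, so (B) holds with $C_1=C_2=1$.
The direction $v=\sqrt\varepsilon\,a+\sqrt{1-\varepsilon}\,b$ has sharpness
\[
s=(1-2\varepsilon)\ell+2\sqrt{\varepsilon(1-\varepsilon)}\sqrt{L^2-\ell^2}>0,
\]
and a step of size $\eta$ lowers $f$ by exactly $(\eta-\eta^2s/2)d$, which is at most $d/(2s)$.
Theorem~\ref{thm:main} guarantees sharpness at most $M$ and a decrease of $d/(2M)$.
As $\varepsilon\to0$ and $\ell/L\to0$ we have $s/M\to1$, so both bounds are asymptotically attained.

\textbf{Meaning of the Step Size Condition.}
The statement in~\cite{panli} refers to a step size $\eta\ge2/L$, and its proof chooses $\eta_*$.
The example shows that this must be read as we have read it, as one suitable step size in the regime $\sqrt\varepsilon L+\ell\ll L$.
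The inequality cannot hold for all $\eta\ge2/L$, since the loss increases once $\eta>2/s$.
Nor is $\ell\ll L$ enough by itself: for $\ell=0$ and $\varepsilon=1/2$ we get $s=L$, and no step of size at least $2/L$ lowers the loss.
The bound~\eqref{eq:panli} at $\eta=\eta_*$ needs no smallness assumption.

\end{document}
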